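# A FIXED-POINT PROOF OF THE MAXIMUM PRINCIPLE FOR A SYSTEM WITH INTERMEDIATE CONDITIONS

Claude

*Autonomous unpublished manuscript*

A short proof is given of Ashchepkov's necessary optimality conditions /1/ for the control problem with parameters and intermediate constraints. The control is piecewise continuous, and continuous at the intermediate instants. The constraint functions need only be differentiable, the right-hand side has continuous derivatives in the state and the parameter, and the conic approximations have continuous remainders. The proof consists of one increment formula and one application of Brouwer's theorem to the set of Lagrange multipliers. It uses no variational equation, separation theorem, implicit function theorem or finite-dimensional multiplier rule. Controls that jump at distinct, locally free intermediate instants are treated in the same way. An example shows that the theorem in turn implies Brouwer's theorem.

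**1. Statement of the problem.** Let $U\subset R^r$, $W\subset R^l$ and $T\subset R^{m+1}$ be arbitrary sets. For $\theta=(\theta_0,\ldots,\theta_m)$ write $x(\theta)=(x(\theta_0),\ldots,x(\theta_m))$. Problem A of /1/ is

$$\begin{aligned}
&\Phi_0(x(\theta),w,\theta)\to\min\\
&\Phi_j(x(\theta),w,\theta)\leqslant0,\quad j=1,\ldots,p\\
&\Phi_j(x(\theta),w,\theta)=0,\quad j=p+1,\ldots,q\\
&\dot x=f(x,u,w,t);\quad x\in R^n,\ u\in U,\ w\in W,\ \theta\in T
\end{aligned}$$

The functions $\Phi_j(x^0,\ldots,x^m,w,\theta)$ are differentiable on an open set containing $R^{n(m+1)}\times W\times T$. The functions $f,f_x,f_w$ are continuous on $R^n\times U\times W^0\times R$, where $W^0$ is an open set containing $W$.

A control is a piecewise-continuous function $u\colon R\to U$, whose one-sided limits are understood to lie in $U$. A process $x(\cdot),u(\cdot),w,\theta$ is admissible if $x(\cdot)$ solves the differential equation on an interval containing all the $\theta_k$ and the constraints hold. It is optimal if, for some $\delta>0$, no admissible process $x^*(\cdot),u^*(\cdot),w^*,\theta^*$ with

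$$|w^*-w|<\delta,\qquad|\theta^*-\theta|<\delta,\qquad|x^*(t)-x(t)|<\delta\quad(t\in Q)$$

has a smaller value of $\Phi_0$. Here $Q$ is the convex hull of the coordinates of $\theta$ and $\theta^*$.

A set $K(w,W)$ is a conic approximation of $W$ at $w$ if, for any $\delta w^1,\ldots,\delta w^s\in K(w,W)$, there is a continuous map $\xi\mapsto w_\xi\in W$, defined for small $\xi=(\xi_1,\ldots,\xi_s)\geqslant0$, such that

$$w_\xi=w+\sum_{i=1}^s\xi_i\,\delta w^i+o(|\xi|)\tag{1.1}$$

The same definition gives $K(\theta,T)$. Adjoining the zero vector preserves this property, so we assume that both sets contain it.

The wording of /1/ does not spell out that $w_\xi$ is continuous, or that $f_x,f_w$ are continuous in all their arguments together. We adopt these customary readings, and show in Sect. 5 that the theorem is false if either requirement is simply dropped. The boundedness of $U$ and the bound on $q-p$ assumed in /1/ are not needed.

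**2. Necessary optimality conditions.** With a prime denoting transposition, put

$$H(\psi,x,u,w,t)=\psi'f(x,u,w,t),\qquad L=\sum_{j=0}^q\lambda_j\Phi_j$$

The partial derivatives of $L$ are always taken at the optimal point $(x(\theta),w,\theta)$. The symbols $H[t]$, $H_x[t]$, $H_w[t]$ denote values at $(\psi(t),x(t),u(t),w,t)$, and

$$\Delta_vH[t]=H(\psi(t),x(t),v,w,t)-H[t]$$

**Theorem 1** (Ashchepkov /1/). *Let $x(\cdot),u(\cdot),w,\theta$ be an optimal process defined on $(t_0,t_1)$, where $t_0<\theta_0\leqslant\ldots\leqslant\theta_m<t_1$, and let $u$ be continuous at every $\theta_k$. Then there are a vector $\lambda=(\lambda_0,\ldots,\lambda_q)$ and a piecewise-continuous solution of the adjoint equation with jumps*

$$\dot\psi=-H_x[t],\qquad\psi(t-)=\psi(t+)-\sum_{k:\ \theta_k=t}L_{x^k}\tag{2.1}$$

*for which the following hold:*

1) $\lambda\neq0$; $\ \lambda_0,\ldots,\lambda_p\geqslant0$; $\ \lambda_j\Phi_j(x(\theta),w,\theta)=0$ *for* $j=1,\ldots,p$;

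2) $\psi(t)=0$ *for* $t<\theta_0$ *and for* $t>\theta_m$;

3) $H[t]=\max\limits_{v\in U}H(\psi(t),x(t),v,w,t)$ *for* $\theta_0\leqslant t\leqslant\theta_m$;

4) $\Big(L_w-\displaystyle\int_{\theta_0}^{\theta_m}H_w[t]\,dt\Big)'\delta w\geqslant0$ *for all* $\delta w\in K(w,W)$;

5) $d'\delta\theta\geqslant0$ *for all* $\delta\theta\in K(\theta,T)$, *where $d$ has coordinates* $d_k=L_{x^k}'\dot x(\theta_k)+L_{\theta_k}$.

**Notes.** 1°. For distinct instants, (2.1) turns 2) into the transversality conditions $\psi(\theta_0+)=L_{x^0}$, $\psi(\theta_m-)=-L_{x^m}$ of /1/. At coinciding instants the jumps add, as in Note 2° of /1/. The vector $d$ is the total derivative denoted there by $L_\theta$.

2°. Where $\psi$ or $u$ jumps, 3) is asserted for both one-sided limits.

**Proof.** Apart from basic facts on ordinary differential equations, including Gronwall's inequality, we use only Brouwer's theorem: a continuous map of a nonempty compact convex subset of $R^N$ into itself has a fixed point.

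*Step 1. The conditions as linear inequalities in $\lambda$.* Fix $a\in(t_0,\theta_0)$ and $b\in(\theta_m,t_1)$. For every $\lambda\in R^{q+1}$ let $\psi$ be the solution of (2.1) with $\psi(b)=0$. It depends linearly on $\lambda$. Let $C$ be the closed convex cone consisting of zero and the vectors satisfying 1).

Call $\nu=(y,\tau,v,\delta w,\delta\theta)$ a *variation* if $y\in R^n$, $v\in U$, $\delta w\in K(w,W)$, $\delta\theta\in K(\theta,T)$, and $\tau\in(a,b)$ is a point of continuity of $u$ different from all the $\theta_k$. Its *gain* is the linear function of $\lambda$

$$g_\nu(\lambda)=\psi(a)'y+\Delta_vH[\tau]-\Big(L_w-\int_a^bH_w[t]\,dt\Big)'\delta w-d'\delta\theta\tag{2.2}$$

It suffices to find a unit vector $\lambda\in C$ with $g_\nu(\lambda)\leqslant0$ for all $\nu$. Indeed, any of the four terms in (2.2) can be made zero independently of the others, by taking $y=0$, $v=u(\tau)$, $\delta w=0$ or $\delta\theta=0$. Hence each term is nonpositive. The first gives $\psi(a)=0$, which with $\psi(b)=0$ is 2). The second gives 3) at all but finitely many points, and at those by passing to the limit. The last two give 4) and 5).

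*Step 2. The increment formula.* Take variations $\nu_i=(y^i,\tau_i,v_i,\delta w^i,\delta\theta^i)$ with gains $g_i$, $i=1,\ldots,s$. For small $\xi\geqslant0$ the intervals

$$J_i=[\tau_i+\xi_1+\ldots+\xi_{i-1},\ \tau_i+\xi_1+\ldots+\xi_i)$$

are disjoint, even when some $\tau_i$ coincide, and stay away from the $\theta_k$. Let $u_\xi=v_i$ on $J_i$ and $u_\xi=u$ elsewhere. Take $w_\xi\in W$ and $\theta_\xi\in T$ from (1.1) and its analog for $T$. Define $x_\xi$ and $F=(F_0,\ldots,F_q)$ by

$$\dot x_\xi=f(x_\xi,u_\xi,w_\xi,t),\qquad x_\xi(a)=x(a)+\sum_i\xi_iy^i,\qquad F_j(\xi)=\Phi_j(x_\xi(\theta_\xi),w_\xi,\theta_\xi)$$

We claim that $F$ is defined and continuous for small $\xi\geqslant0$ and that, uniformly in $|\lambda|\leqslant1$,

$$\lambda'(F(\xi)-F(0))=-\sum_i\xi_ig_i(\lambda)+o(|\xi|)\tag{2.3}$$

On $[a,b]$ all the $u_\xi$ take values in one compact subset of $U$. Hence $f,f_x,f_w$ are bounded for these values, for states within distance 1 of $x(t)$, and for parameters near $w$. Also, $u_\xi$ and $u_\eta$ differ on a set of measure $O(|\xi-\eta|)$. Gronwall's inequality therefore gives a constant $M$ such that

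$$|x_\xi(t)-x_\eta(t)|\leqslant M(|\xi-\eta|+|w_\xi-w_\eta|)$$

for as long as both solutions stay within distance 1 of $x$. With $\eta=0$ this shows that, for small $\xi$, the solution $x_\xi$ never leaves that tube, exists on $[a,b]$, and satisfies $\Delta x:=x_\xi-x=O(|\xi|)$ uniformly. With general $\eta$ it shows that $F$ is continuous.

The remainder in (2.3) is linear in $\lambda$, so it is enough to estimate it for fixed $\lambda$. Put $\Delta w=w_\xi-w$ and $\Delta\theta=\theta_\xi-\theta$; both are $O(|\xi|)$. Near $\theta_k$ we have $u_\xi=u$, and $u$ is continuous there. So $\dot x_\xi(t)=\dot x(\theta_k)+o(1)$ between $\theta_k$ and $\theta_k+\Delta\theta_k$, and

$$x_\xi(\theta_k+\Delta\theta_k)-x(\theta_k)=\Delta x(\theta_k)+\dot x(\theta_k)\Delta\theta_k+o(|\xi|)\tag{2.4}$$

Since the $\Phi_j$ are differentiable,

$$\lambda'(F(\xi)-F(0))=\sum_kL_{x^k}'\Delta x(\theta_k)+L_w'\Delta w+d'\Delta\theta+o(|\xi|)\tag{2.5}$$

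By (2.1), the function $\psi'\Delta x$ vanishes at $b$, its jumps add up to $\sum_kL_{x^k}'\Delta x(\theta_k)$, and between the jumps its derivative is

$$D(t)=H(\psi,x_\xi,u_\xi,w_\xi,t)-H[t]-H_x[t]'\Delta x$$

Outside the $J_i$ we have $D=H_w[t]'\Delta w+o(|\xi|)$, by uniform continuity of $f_x,f_w$ on compact sets. On $J_i$, whose length is $\xi_i$, we have $D=\Delta_{v_i}H[\tau_i]+o(1)$, by continuity of $\psi$ and $u$ at $\tau_i$. Both estimates are uniform in $t$. Consequently

$$\begin{aligned}\sum_kL_{x^k}'\Delta x(\theta_k)&=-\psi(a)'\Delta x(a)-\int_a^bD\,dt\\&=-\sum_i\xi_i\big(\psi(a)'y^i+\Delta_{v_i}H[\tau_i]\big)-\Big(\int_a^bH_w[t]\,dt\Big)'\Delta w+o(|\xi|)\end{aligned}$$

Substituting this into (2.5) and using (1.1) for $w_\xi$ and $\theta_\xi$, we obtain (2.3).

*Step 3. The fixed point.* Write $z^+=\max(z,0)$. Suppose that the vector sought in Step 1 does not exist. Then the open sets $\{g_\nu>0\}$ cover the compact set of unit vectors of $C$. Hence there are variations $\nu_1,\ldots,\nu_s$ and a number $c>0$ such that

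$$\sum_i\big(g_i(\lambda)^+\big)^2\geqslant c\qquad(\lambda\in C,\ |\lambda|=1)\tag{2.6}$$

Let $\varepsilon>0$ be small. For $\lambda$ in the compact convex set $B=\{\lambda\in C:|\lambda|\leqslant1\}$, apply each variation in proportion to its gain,

$$\xi_i=\varepsilon\,g_i(\lambda)^+$$

and form the residual $h=h(\lambda)\in R^{q+1}$ of the resulting process:

$$h_0=\big(F_0(\xi)-F_0(0)+\varepsilon^2\big)^+,\qquad h_j=F_j(\xi)^+\ \ (1\leqslant j\leqslant p),\qquad h_j=F_j(\xi)\ \ (j>p)$$

Note that $\xi=O(\varepsilon)$ uniformly on $B$. Thus $h\in C$, because inactive constraints remain inactive. Also $h\neq0$, since otherwise the varied process would be admissible, $\delta$-close to the optimal one, and of smaller cost.

So $\lambda\mapsto h/|h|$ maps $B$ continuously into itself, and has a fixed point $\lambda=h/|h|$, which is a unit vector. At this point use the identities $(z^+)^2=z^+z$ and $\lambda_jF_j(0)=0$ $(j\geqslant1)$, and then (2.3) and (2.6):

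$$0<|h|=\lambda'h=\lambda'(F(\xi)-F(0))+\lambda_0\varepsilon^2=-\varepsilon\sum_i\big(g_i(\lambda)^+\big)^2+o(\varepsilon)\leqslant-c\varepsilon+o(\varepsilon)$$

This is impossible for small $\varepsilon$. The theorem is proved.

**3. Discussion of the results.** Two ways of proving Theorem 1 are indicated in /1/, without details. The first, going back to /2/, constructs a cone of variations and separates it from another cone. Its justification requires an open mapping theorem on cones, which is derived from Brouwer's theorem; see /3/ for a recent exposition.

The second way /4–8/ reduces the problem to finite-dimensional problems in the widths of the needles. The short proofs /6,7/ for endpoint constraints show that the endpoint map is smooth, extend it to negative widths, and apply the smooth multiplier rule. They therefore need continuously differentiable constraints. The closest earlier proof for merely differentiable constraints is that of Blot and Yilmaz /8/, which develops Michel's /4/ and treats a fixed interval with terminal constraints. It differentiates the endpoint map by means of the resolvent, extends it, and invokes the multiplier rule of /9/. That rule rests on Farkas' lemma and on Halkin's implicit function theorem /10/, itself a consequence of Brouwer's theorem. Michel's proof of the multiplier rule, described in /9/, uses Brouwer's theorem without an implicit function; its extension /11/ combines a fixed point with a supporting hyperplane.

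Dmitruk and Kaganovich /12,13/ reduce smooth problems with intermediate constraints to the classical problem by a change of time. This reduction is brief, but it takes the maximum principle itself as known.

In Sect. 2, Step 3 replaces all of this intermediate theory. Its mechanism is that a multiplier selects a variation which lowers its Lagrangian, while the residual of that variation selects a new multiplier. At a fixed point the Lagrangian cannot have dropped by more than $\varepsilon^2$. Equalities, inequalities and abnormal multipliers need no separate cases. The widths are never negative, and the varied instants need not keep their order.

Several ingredients are borrowed. Packets of needles come from /2/, and the compactness argument is the covering form of the one in /4,7/. Computing the increment directly from the adjoint equation is Rozonoer's method /14/. A normalized residual serves as the multiplier in McShane's penalty proof /15/, and a small shift of the cost level is used by Clarke /16/. Building a self-map from the positive parts of gains is Nash's device /17/. What is offered as new is their combination in Step 3, of which we know no earlier instance.

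**4. Controls with jumps at the intermediate instants.** The same argument gives the supplement stated in Note 1° of /1/, provided the instants are distinct. Put $d_k^\pm=L_{x^k}'\dot x(\theta_k\pm)+L_{\theta_k}$.

**Theorem 2.** *In Theorem 1, drop the continuity of $u$ at the $\theta_k$, and assume instead that $\theta$ is an interior point of $T$ with $\theta_0<\ldots<\theta_m$. Then the conclusion holds with 5) replaced by $d_k^-\leqslant0\leqslant d_k^+$, $k=0,\ldots,m$.*

**Proof.** Use only variations with $\delta\theta=0$, and in Step 3 move the instants by

$$\Delta\theta_k=\varepsilon\gamma_k(\lambda),\qquad\gamma_k=\max(-d_k^+,0)-\max(d_k^-,0)$$

These shifts are continuous in $\lambda$. Formula (2.4) holds with remainder $o(\varepsilon)$ and with $\dot x(\theta_k\pm)$, the sign being that of $\gamma_k$. The shift of $\theta_k$ thus contributes $\varepsilon\gamma_kd_k^\pm\leqslant-\varepsilon\gamma_k^2$ to (2.5). Step 3, with $\sum_k\gamma_k^2$ added to the left side of (2.6), now yields a unit $\lambda\in C$ satisfying 2)–4) and $\gamma_k=0$ for all $k$.

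The equality $\gamma_k=0$ means that either $d_k^-\leqslant0\leqslant d_k^+$ or $d_k^+<0<d_k^-$. Let $e=\dot x(\theta_k+)-\dot x(\theta_k-)$. By 3), $\psi(\theta_k+)'e\geqslant0\geqslant\psi(\theta_k-)'e$. Then (2.1) gives $d_k^+-d_k^-=L_{x^k}'e\geqslant0$, which excludes the second case. The theorem is proved.

**5. Examples.** 1°. *The role of Brouwer's theorem and of continuity in (1.1).* Let $f=0$, $w=(\alpha,\beta)\in R\times R^N$ and $W=\{|\beta|\geqslant\alpha^2\}$. Minimize $\alpha$ subject to $\beta=0$. The only admissible parameter is $w=0$. If $K(0,W)$ could be the whole space, 4) would force $\lambda=0$.

Let $\kappa$ be any map of the closed unit ball of $R^N$ to its boundary sphere that fixes the sphere. Put $P(w)=w$ on $W$, and $P(\alpha,\beta)=(\alpha,\alpha^2\kappa(\beta/\alpha^2))$ outside $W$. Then $P$ takes values in $W$ and $|P(w)-w|\leqslant2|w|^2$. Hence $w_\xi=P(\sum\xi_i\delta w^i)$ satisfies (1.1) for arbitrary vectors $\delta w^i$.

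Discontinuous maps $\kappa$ exist, so Theorem 1 is false without continuity of $w_\xi$. A continuous $\kappa$ would make $P$ continuous and contradict Theorem 1. Thus Theorem 1 implies that a ball does not retract onto its boundary, a standard equivalent of Brouwer's theorem. Every proof of Theorem 1 in this generality therefore also yields that theorem.

2°. *Continuity of $f_x$.* Let $f=t\sin(x/t^3)$, with $f=0$ at $t=0$. This function is continuous, and smooth in $x$ for each $t$. Take $T=\{(0,1)\}$ and minimize $x(0)$ subject to $x(1)=0$. The only admissible trajectory on $[0,1]$ is $x=0$. The adjoint solutions are $\psi=\mathrm{const}\cdot e^{1/t}$, so the conditions $\psi(0+)=\lambda_0$, $\psi(1-)=-\lambda_1$ force $\lambda=0$. Continuity of $f_x,f_w$ for fixed $u,t$ is therefore not enough by itself. It is enough if these derivatives are also bounded on compact sets: estimate $\int D\,dt$ in Step 2 by dominated convergence, and read the differential equation in (2.1) almost everywhere.

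3°. *Distinct instants in Theorem 2.* Let $\dot x=u\in[0,1]$ and $T=R^2$. Minimize $x(\theta_1)-x(\theta_0)$ subject to $\theta_1-\theta_0=0$. Every admissible process is optimal, and $d_1^\pm=-d_0^\pm=\lambda_0u(\theta_0\pm)+\lambda_1$. The inequalities of Theorem 2 would make all four numbers zero. If $u$ jumps at $\theta_0$, this forces $\lambda=0$.
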